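# The Worst-Case Anticipatory Gap of Reservation Systems with Independent Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of an online anticipatory algorithm is controlled by the global anticipatory gap of the problem. This paper determines how large that gap can be in a reservation system with $d$ resources and $T$ independent, divisible requests. Clairvoyance is worth only $O(\sqrt T)$ in such a system, yet the worst-case gap is shown to be $T^{1-1/(2d)+o(1)}$. The upper bound assumes neither stationarity, nor non-degeneracy, nor a small number of request types. The algorithm itself suffers from a curse of dimensionality. With two resources its worst-case loss is $T^{3/4}$ up to logarithmic factors, and with $d$ resources it is $T^{1-\Theta(1/d)}$. When requests are indivisible, the loss can be linear although clairvoyance is worth less than one unit.

## 1 Introduction

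An online anticipatory algorithm samples scenarios of the future, solves them offline under each available decision, and takes the decision with the best average. The method, also known as hindsight optimization, was applied to packet scheduling by [Chang *et al.*, 2000] and to reservation systems by [Van Hentenryck *et al.*, 2006]. [Mercier and Van Hentenryck, 2007] proved that, apart from a sampling error, its expected loss against a clairvoyant ($EGL$) is at most the *global anticipatory gap* ($GAG$). For reservation systems, their evidence that the gap is small was experimental.

Consider a reservation system whose $T$ requests are independent but not identically distributed, as when demand changes over a booking period. Total demand is predictable up to $O(\sqrt T)$. If requests may be served in part, the expected value of perfect information ($EVPI$) is therefore $O(\sqrt T)$. Does the law of large numbers make the anticipatory gap equally small? If not, how large can the gap be?

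Later work gives strong guarantees under additional structure. With a fixed number of request types, bounded regret was obtained by [Arlotto and Gurvich, 2019] and, through a close relative of the anticipatory algorithm, by [Vera and Banerjee, 2021]. [Sinclair *et al.*, 2023] refined the $GAG$ bound so that only visited states count, and applied it to bin packing with i.i.d. items. The closest work is [Besbes *et al.*, 2022], which studies the anticipatory algorithm under the name RAMS and shows that it is near-optimal for several classes of i.i.d. requests. For non-stationary requests, other algorithms achieve regret $O(\sqrt T)$ [Jiang *et al.*, 2020], or polylogarithmic regret under further assumptions [Xu *et al.*, 2026].

On the negative side, averaging over clairvoyant solutions is known to overvalue postponed decisions [Frank and Basin, 1998], and [Mercier and Van Hentenryck, 2007] give small decision trees with a low $EVPI$ and a high loss. To our knowledge, it was not known whether this effect can accumulate beyond $\sqrt T$ in a reservation system with independent requests, nor whether the gap is sublinear for all distributions.

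This paper answers both questions. For divisible requests, the worst-case exponents of $T$ are as follows.

| resources | $EVPI$ | $EGL$ | $GAG$ |
|---|---|---|---|
| $1$ | $1/2$ | $1/2$ | $1/2$ |
| $2$ | $1/2$ | $3/4$ | $3/4$ |
| $d$ | $1/2$ | $1-\Theta(1/d)$ | $1-1/(2d)$ |

Section 2 presents the model. Section 3 bounds the gap from above, and Section 4 shows that the exponent is tight. Section 5 constructs problems on which the algorithm incurs a large loss. Section 6 compares these results with the $EVPI$ and treats indivisible requests. Section 7 lists open questions.

## 2 Model and Algorithm

There are $d$ resources with capacities $B\in\mathbb R_+^d$. The request $\xi_t$ at stage $t\le T$ is a finite set of *options* $(r,a)\in[0,1]\times[0,1]^d$, where $r$ is a reward and $a$ a consumption vector. The rejection $(0,0)$ is always an option. Rewards per unit of resource are bounded, and normalized so that
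$$r\le a_i\quad\text{whenever }a_i>0. \tag{1}$$
The requests are independent and their distributions have finite supports. The sizes of the supports and the numbers of options are arbitrary.

Requests are *divisible*: a decision is a convex combination of options that fits in the remaining capacity. The utility is the total reward. We identify a decision $x=(r,a)$ with the affine function $x(\lambda)=r-a\cdot\lambda$ of a price vector $\lambda$.

The following notions are from [Mercier and Van Hentenryck, 2007]. A state is $s_t=(x_{1..t-1},\xi_{1..t})$. The best utility reachable from $s_t$ in scenario $\xi$ is $\mathcal O(s_t,\xi)$, and it is $\mathcal O(s_t,x,\xi)$ if the next decision must be $x$. The local loss, the anticipatory gap, and the global anticipatory gap are
$$\Delta(s_t,x)=\mathbb E[\mathcal O(s_t,\xi)-\mathcal O(s_t,x,\xi)\mid s_t],\qquad \Delta_g(s_t)=\min_x\Delta(s_t,x),$$
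$$GAG=\mathbb E\Big[\sup_{x_{1..T}}\sum_{t=1}^T\Delta_g(s_t)\Big].$$

At each stage, the *anticipatory algorithm* draws $m$ fresh scenarios $\xi^1,\dots,\xi^m$ extending $\xi_{1..t}$ and maximizes $\sum_i\mathcal O(s_t,x,\xi^i)$. For $m=\infty$ it uses the exact expectation. The $EGL$ is $\mathbb E[\mathcal O(s_1,\xi)]$ minus the expected utility of the algorithm. The $EVPI$ is the same difference for an optimal non-anticipative policy. By telescoping (their Lemma 1),
$$EGL=\sum_t\mathbb E[\Delta(s_t,x_t)], \tag{2}$$
so $EGL\le GAG$ when $m=\infty$.

Throughout, $|\cdot|$ is the Euclidean norm and $T$ is large. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$.

## 3 Bounding the Gap from Above

We first show that a state has a large gap only if the current request bends the dual objective along a segment on which the later requests bend it very little. We then count how often this can happen.

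### 3.1 Prices and Defects

Let $\Lambda=[0,1]^d$ and
$$g_t(\lambda)=\max_{x\in\xi_t}x(\lambda),\qquad G_t=\sum_{\tau>t}g_\tau,\qquad V_t(b)=\min_{\lambda\in\Lambda}\big(b\cdot\lambda+G_t(\lambda)\big).$$
Each $g_t$ is convex, coordinatewise non-increasing, and $\sqrt d$-Lipschitz on $\mathbb R^d$. For $b\ge0$, $V_t(b)$ is the offline value of the requests after $t$ with capacity $b$. This is linear programming duality, since by (1) lowering a price from above $1$ to $1$ does not change $G_t$.

A combination of options that does not fit can be *trimmed*: for each resource $i$ in turn, move weight from options using $i$ to the rejection until the constraint on $i$ holds. By (1), the reward lost is at most the amount of $i$ released. Trimming never decreases $r+V_t(b-a)$, because $V_t$ is non-decreasing and $\lambda_i=1$ is optimal as long as $b_i-a_i\le0$.

Let $\sigma=C\sqrt{T\log T}$ with $C$ large. Call a future $\xi_{t+1..T}$ *typical* if $Z=G_t-\mathbb E G_t$ satisfies
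$$|Z(\lambda)-Z(\lambda')|\le\tfrac{\sigma}{3}\big(|\lambda-\lambda'|+1/T\big)\quad\text{for all }\lambda,\lambda'\in\Lambda .$$
A future is typical with probability at least $1-T^{-2}$. Indeed, Hoeffding's inequality gives the bound $\frac\sigma6|\lambda-\lambda'|$ with this probability for all $O(T^{4d})$ pairs in a grid of mesh $T^{-2}$. Since $Z$ is $O(T)$-Lipschitz, the claim follows by rounding.

**Definition 1** *Fix a scenario and a sequence of decisions. Let $b$ be the capacity remaining in $s_t$, and let $F_t(\lambda)=b\cdot\lambda+G_t(\lambda)$. The set of* plausible prices *is*
$$\Pi_t=\{p\in\Lambda:\ F_t(p)\le F_t(\lambda)+\sigma(|\lambda-p|+1/T)\ \text{ for all }\lambda\in\Lambda\}.$$
*Let $o_t$ be the centroid of the convex hull of $\Pi_t$, and let $\hat x_t$ be an option with $\hat x_t(o_t)=g_t(o_t)$. The* defect *of stage $t$ is $w_t=\max_{p\in\Pi_t}(g_t-\hat x_t)(p)$.*

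The set $\Pi_t$ is compact and contains the minimizers of $F_t$ on $\Lambda$. Note also that $0\le g_t-\hat x_t\le d$ on $\Lambda$.

**Lemma 1 (Gap and Defect)** *We always have $\Delta_g(s_t)\le d$. If $\xi_{t+1..T}$ is typical, then $\Delta_g(s_t)\le w_t+d/T^2$.*

**Proof.** Write $\hat x_t=(r,a)$. Draw a fresh future, with functions $G'$ and $V'$, and let $p$ attain the minimum in $V'(b-a)$. Then
$$r+V'(b-a)=\hat x_t(p)+b\cdot p+G'(p),$$
whereas every decision $(r',a')$ satisfies
$$r'+V'(b-a')\le g_t(p)+b\cdot p+G'(p).$$
The trimmed version of $\hat x_t$ thus has local loss at most $\mathbb E[(g_t-\hat x_t)(p)]\le d$. If both futures are typical, then $p\in\Pi_t$, because $|a|\le\sigma/3$. $\square$

### 3.2 Counting Large Defects

For a convex function $g$, let
$$\delta_g(q,v)=g(q+v)+g(q-v)-2g(q).$$
This quantity is non-negative, additive in $g$, zero for affine $g$, and convex and even in $v$. It equals $\int(1-|\theta|)_+\,d\mu(\theta)$, where the measure $\mu$ is the second derivative of $\theta\mapsto g(q+\theta v)$. Hence it cannot decrease when the segment $[q-v,q+v]$ is replaced by a segment containing it.

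**Lemma 2 (Witness Segment)** *Let $T^{-1/2}\le w\le w_t$ and $u=cw/\log T$, with $c$ small enough. There are $q_t\in\Lambda$ and $v_t$, with $u/(2\sqrt d)\le|v_t|\le\sqrt d$, such that*
$$\delta_{g_t}(q_t,v_t)\ge u\qquad\text{and}\qquad\delta_{G_t}(q_t,5v_t)\le C\sigma|v_t|.$$

**Proof.** We drop the index $t$. Let $\Gamma$ be the convex hull of $\Pi$, let $p',p''\in\Pi$ attain its diameter $\ell$, and let $p$ attain the defect. Put $\eta=1/(25d)$.

The function $\gamma(\theta)=(g-\hat x)(p+\theta(o-p))$ is convex, non-negative and $d$-Lipschitz, with $\gamma(0)\ge w$ and $\gamma(1)=0$. If $\mu=\gamma''$ and $\theta_0=w/(2d)$, then
$$w/2\le\gamma(\theta_0)\le\int_{(\theta_0,1]}\theta\,d\mu(\theta).$$
Cover $(\theta_0,1]$ by $O(\log T)$ intervals $I=[(1-\eta/2)\theta,\theta]$ with $\theta\le1$. One of them has $\theta\mu(I)=\Omega(w/\log T)$. For this $\theta$, let $q=p+\theta(o-p)$ and $v_0=\eta\theta(o-p)$. Then
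$$\delta_g(q,v_0)\ge\eta\theta\mu(I)/2\ge u.$$
By convexity, one of the two vectors $v=v_0\pm2\eta\theta(p'-p'')$ also has $\delta_g(q,v)\ge u$. It satisfies $\eta\theta\ell\le|v|\le\sqrt d$. Since $g$ is Lipschitz, it also satisfies $|v|\ge u/(2\sqrt d)\ge1/T$.

We have $q\pm5v=(1-\theta)p+\theta o^\pm$, where $o^\pm=o\pm5v/\theta$. The centroid satisfies Minkowski's inclusion $-(\Gamma-o)\subseteq d(\Gamma-o)$, so the choice of $\eta$ gives $o^\pm\in\Gamma$. By Definition 1, $F\le F(p)+\sigma(\ell+1/T)$ on $\Pi$, and hence on $\Gamma$. Therefore
$$F(q\pm5v)\le F(p)+\theta\sigma(\ell+1/T).$$
Since $p\in\Pi$, we also have $F(q)\ge F(p)-\sigma(\theta\ell+1/T)$. Thus
$$\delta_G(q,5v)=\delta_F(q,5v)\le4\sigma(\theta\ell+1/T)\le C\sigma|v|.\qquad\square$$

The next argument is in the spirit of the eluder dimension bounds of [Russo and Van Roy, 2013].

**Lemma 3 (Large Defects Are Rare)** *For every scenario, every sequence of decisions, and every $w\ge T^{-1/2}$,*
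$$\#\{t:w_t\ge w\}\le C\sigma w^{-d}\log^{d+2}T.$$

**Proof.** Take the witnesses of Lemma 2 and split these stages into $O(\log T)$ classes of the form $\rho\le|v_t|<2\rho$. Consider a class of size $n$.

Say that $\tau>t$ *blocks* $t$ if $\delta_{g_\tau}(q_t,5v_t)>u/4$. By Lemma 2, each $t$ is blocked by $O(\sigma\rho/u)$ stages. Repeatedly keep the earliest remaining stage and discard those that block it. Since $\sigma\rho/u=\Omega(1)$, this yields a set $I$ in which no stage blocks another, with
$$|I|\ge cnu/(\sigma\rho). \tag{3}$$

Let $U$ be the ball of radius $u/(16\sqrt d)$ around the origin. Associate with $t\in I$ the tube $q_t+[-v_t,v_t]+U$. We claim that any point $\lambda$ lies in $O(\log T)$ tubes.

Let $I'\subseteq I$ index the tubes containing $\lambda$. For $t\in I'$, choose $q'\in q_t+[-v_t,v_t]$ with $\lambda-q'\in U$. Inclusion of segments gives, for every convex $g$,
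$$\delta_g(q',2v_t)\ge\delta_g(q_t,v_t),\qquad\delta_g(q',4v_t)\le\delta_g(q_t,5v_t).$$
Replacing $q'$ by $\lambda$ changes any $\delta_{g_\tau}$ by at most $u/4$. So, for $\tau\in I'$,
$$\delta_{g_\tau}(\lambda,2v_\tau)\ge3u/4,\qquad\delta_{g_\tau}(\lambda,4v_t)\le u/2\quad(t\in I',\ t<\tau).$$
Moreover $\delta_{g_\tau}(\lambda,\cdot)\le u/2$ on $4U$.

Let $Y_\tau$ be the convex hull of $U$ and of the vectors $\pm v_t$ with $t\in I'$, $t<\tau$. Then $\delta_{g_\tau}(\lambda,\cdot)\le u/2$ on $4Y_\tau$, so $v_\tau\notin2Y_\tau$. As $Y_\tau$ is symmetric, it is disjoint from $\frac34v_\tau+\frac14Y_\tau$. Adding $v_\tau$ thus multiplies the volume of the hull by at least $1+4^{-d}$. The volume starts at $\Omega(u^d)$ and remains $O(1)$, which proves the claim.

The tubes have volume $\Omega(\rho u^{d-1})$ and lie in a bounded region. Hence $|I|\rho u^{d-1}=O(\log T)$, and (3) gives $n=O(\sigma u^{-d}\log T)$. Summing over the classes concludes the proof. $\square$

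### 3.3 The Global Bound

**Theorem 1** *Every reservation problem with $d$ resources satisfies*
$$GAG=O\big(T^{1-1/(2d)}\log^5T\big).$$
*The same bound holds for the $EGL$ when $T\le m\le\infty$.*

**Proof.** By Lemma 3, along any sequence of decisions the $i$-th largest defect is at most
$$T^{-1/2}+\big(C\sigma\log^{d+2}T/i\big)^{1/d}.$$
Since $\sum_{i\le T}i^{-1/d}=O(T^{1-1/d}\log T)$, the defects sum to the stated bound. With probability at least $1-1/T$, the futures of all stages are typical. The bound on the $GAG$ now follows from Lemma 1.

For finite $m$, the function $a\mapsto V_t(b-a)-V_t(b)$ is bounded by $d$ and $\sqrt d$-Lipschitz on $[0,1]^d$. By Hoeffding's inequality on a grid of mesh $1/T$, its sample average has expected uniform error $O(\sqrt{\log T/m}+1/T)$. The same bound holds for $\mathbb E[\Delta(s_t,x_t)-\Delta_g(s_t)]$, and (2) applies. $\square$

The proof mixes options only when trimming. If capacities may instead be exceeded at a penalty of $1$ per unit, no trimming is needed. The bound on the loss then holds also for the algorithm that selects a single option and evaluates scenarios by linear programming.

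## 4 Bounding the Gap from Below

### 4.1 Price Problems

The constructions are easier to describe in terms of prices. For an affine function $f$, let $\|f\|$ be the sum of the absolute values of its coefficients, including the constant term.

**Definition 2** *A* price problem *with $T$ stages in dimension $d$ consists of an affine function $H$ with $\|H\|\le T$ and of $T$ independent random finite menus of affine functions of norm at most $1$. The decision $x_t$ is a convex combination of menu $t$, and the utility is*
$$\min_{\lambda\in[-1,1]^d}\Big(H+\sum_tx_t\Big)(\lambda).$$

Let $g_t$ be the maximum of menu $t$. By the minimax theorem,
$$\mathcal O(s_t,x,\xi)=\min_{\lambda\in[-1,1]^d}\Big(H+\sum_{\tau<t}x_\tau+x+\sum_{\tau>t}g_\tau\Big)(\lambda), \tag{4}$$
and $\mathcal O(s_t,\xi)$ is obtained by replacing $x$ with $g_t$.

**Lemma 4 (Realization)** *A price problem is reproduced by the first $T$ stages of a reservation problem with $d$ resources and $(d+1)T$ stages. Its decisions correspond to those with no weight on rejection, the anticipatory algorithm takes only such decisions, and offline values agree up to an additive constant and the factor $\kappa=1/(64d)$.*

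**Proof.** Let $\beta=1/(8d)$, and write $\lambda=2p/\beta-\mathbf 1$ for $p\in[0,\beta]^d$. Replace each menu function $f$ by the option $(r,a)$ defined by
$$r-a\cdot p=\tfrac18-\tfrac12\textstyle\sum_ip_i+\kappa f(\lambda).$$
Then $a\in[\frac14,\frac34]^d$ and $0<r\le\frac14$, so (1) holds. For each $i$, append $T$ requests offering reward $\beta$ for one unit of resource $i$. Let $B=\frac32T\mathbf 1+\frac14\nabla H$.

No capacity binds during the first $T$ stages. If they leave capacity $b$, the appended requests are worth
$$\beta\sum_i\min(b_i,T)=d\beta T+\min_{p\in[0,\beta]^d}p\cdot(b-T\mathbf 1).$$
The total value is therefore
$$d\beta T+\min_{p\in[0,\beta]^d}\Big(p\cdot(B-T\mathbf 1)+\sum_{t\le T}(r_t-a_t\cdot p)\Big).$$
Each $r-a\cdot p$ above is positive on $[0,\beta]^d$, so weight on rejection is strictly suboptimal in every scenario. Without rejections, the expression is a constant plus $\kappa$ times the utility of the price problem. $\square$

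From now on we write $\lambda=(y,z)$, with $y\in[-1,1]$ and $z\in[-1,1]^{d-1}$. The only randomness comes from *coin stages*, placed last. The menu of a coin stage is $\{y\}$ or $\{-y\}$ with equal probability. Together they add $Sy$ to (4), where $S$ is a sum of independent signs. For any $L\ge1$, a suitable number $\Theta(L^2)$ of them ensures
$$\mathbb P(S\ge L)=\mathbb P(S\le-L)\ge1/3. \tag{5}$$
Problems can be padded to any larger horizon with stages that offer only the rejection.

### 4.2 Tightness of the Exponent

Lemma 3 leaves room for about $w^{-(d-1)}$ parallel tubes of width $w$ and length $1$. To use them all, we need one function per tube that bends there and in no other tube. A single sequence of decisions must also have time to visit all the tubes.

**Lemma 5 (Isolating Functions)** *Let $D\ge1$ and $0<\eta\le1$. There are an integer $n\ge2$ and $c>0$, depending only on $D$ and $\eta$, such that the following holds for every $k\ge1$, with $\nu=n^k$ and $N=\nu^D$. There are points $z_1,\dots,z_N\in[-1,1]^D$, a number $w\in[c\nu^{-1-2\eta},\nu^{-1}]$, and functions $\psi_1,\dots,\psi_N$, each a maximum of finitely many affine pieces of norm at most $1$, such that:*

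1. *$\psi_j(z_j)\le0$, and $\psi_j(z_i)\ge w$ for $i\ne j$;*
2. *for each $j$, the indices $i\ne j$ split into at most $kn^D$ intervals, on each of which a single piece attains $\psi_j(z_i)$.*

**Proof.** Let $\varphi(z)=|z|^{1+\eta}$, and let $\varphi_u$ be its tangent affine function at $u$. For $u\neq v$ and $\omega=(|u|+|v|)^{\eta-1}$, we have the standard estimates
$$\varphi(u)-\varphi_v(u)\ge c'\omega|u-v|^2,\qquad|\nabla\varphi(u)-\nabla\varphi(v)|\le C'\omega|u-v|,$$
with $c',C'$ depending on $\eta$. They follow by integrating the Hessian, whose eigenvalues lie between $\eta|z|^{\eta-1}$ and $2|z|^{\eta-1}$. (For the second, when $|u-v|>(|u|+|v|)/4$, bound the two gradients separately.) Hence there is $\gamma\in(0,\frac14]$ such that
$$\varphi_u(z)\ge\varphi_v(z)\quad\text{for all }u,v\in\mathbb Z^D\text{ and }|z-u|\le\gamma. \tag{6}$$
For such $z$ we also have $\varphi_u(z)\ge|u|/2$. Note that $\varphi_0=0$.

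Let $R=2n\sqrt D/\gamma$ and $A=8(n\sqrt D)^\eta$, with $n$ so large that $AR\le n^{1+2\eta}$. Index the points, in lexicographic order, by sequences $j=(j_1,\dots,j_k)$ with $j_l\in\{0,\dots,n-1\}^D$. Put $z_j=\sum_lR^{-l}j_l$. Let $\psi_j$ be the maximum of the pieces
$$A^{k-l}R^{-l}\,\varphi_u\big(R^l(z-z_j)\big),\qquad 1\le l\le k,\quad u\in\mathbb Z^D,\quad 0<|u|_\infty<n .$$
All these pieces are non-positive at $z_j$.

Suppose that $i$ first differs from $j$ at level $l$, and let $u=i_l-j_l$. Then $R^l(z_i-z_j)$ is within $\gamma$ of $u$. By (6), the piece $(l,u)$ is the largest of its level at $z_i$, and its value is at least $A^{k-l}R^{-l}|u|/2$.

For $l'<l$ we have $|R^{l'}(z_i-z_j)|\le\gamma$, so the pieces of level $l'$ are non-positive at $z_i$. For $l'>l$, the pieces are $(A^{k-l}/4)$-Lipschitz and $|z_i-z_j|\le2R^{-l}|u|$, so they are at most $A^{k-l}R^{-l}|u|/2$. Thus the piece $(l,u)$ attains $\psi_j(z_i)\ge R^{-k}/2$. The indices $i$ with a given $(l,u)$ form an interval, and at most $kn^D$ pairs $(l,u)$ occur.

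All pieces have norm at most $C_0A^k$, where $C_0\ge1$ depends only on $D$. Divide them by this number and take $w=(AR)^{-k}/(2C_0)$. $\square$

**Theorem 2** *For every $d\ge1$, every $\varepsilon>0$, and all large $T$, some reservation problem with $d$ resources and $T$ stages has*
$$GAG\ge T^{1-1/(2d)-\varepsilon}.$$

**Proof.** Let $d\ge2$, apply Lemma 5 with $D=d-1$, and let $M=\nu^{d+1}$. Constants may depend on $\eta$. We build a price problem with $H=0$ and three kinds of stages.

- For $j=1,\dots,N$, *block* $j$ has $M$ stages whose menu consists of $wy$, $-wy$, and the pieces of $\psi_j$. The maximum of this menu is $g^j=\max(w|y|,\psi_j(z))$.
- Each block is preceded by *steering stages*, whose menu consists of $0$ and of the functions $(-1\pm\zeta)/2$ for each coordinate $\zeta$ of $z$. Its maximum is $0$ on the cube.
- At the end come $O(\nu^{2d})$ coin stages, for which (5) holds with $L=\nu^d\ge Mw$.

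Let $a_{ji}$ be the gradient of the piece of $\psi_j$ that Lemma 5 assigns to $z_i$. Consider the following decisions. Inside blocks, take the zero function, which is the average of $\pm wy$. Before block $i$, steer so that the sum of all past decisions has $z$-gradient $-M\sum_{j>i}a_{ji}$.

As $i$ increases, each term of this sum changes or disappears $O(k)$ times. Each steering stage can move one coordinate of the gradient by up to $1/2$. So $O(kMN)$ steering stages suffice, and there are $O(k\nu^{2d})$ stages in all.

Consider a state in block $i$, with $M'\le M$ stages of the block left, including the current one. Bound each $g^j$ with $j>i$ from below by its assigned piece, and $g^i$ by $w|y|$. The function minimized in $\mathcal O(s_t,\xi)$ is then at least
$$\text{const}+Sy+M'w|y|,$$
with equality when $z=z_i$. It is therefore minimized at $(-1,z_i)$ when $S\ge L$, and at $(1,z_i)$ when $S\le-L$.

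If $P$ is a minimizer, (4) gives $\mathcal O(s_t,\xi)-\mathcal O(s_t,x,\xi)\ge(g^i-x)(P)$. Hence, for every decision $x$,
$$\Delta(s_t,x)\ge\tfrac13\big(2w-x(1,z_i)-x(-1,z_i)\big)=\tfrac23\big(w-x(0,z_i)\big)\ge\tfrac23w,$$
since $x(0,z_i)\le g^i(0,z_i)=0$. It follows that
$$GAG\ge\tfrac23NMw\ge c\,\nu^{2d-1-2\eta}.$$
Apply Lemma 4, take $\eta$ small, and take $k$ as large as the horizon allows.

For $d=1$, use one block of $M$ stages with menu $\{y,-y\}$, followed by $\Theta(M^2)$ coin stages. The same computation gives $GAG\ge2M/3$. $\square$

## 5 Loss of the Anticipatory Algorithm

The decisions in Theorem 2 are chosen adversarially, and [Sinclair *et al.*, 2023] point out that a large $GAG$ need not imply a large loss. This section shows that the algorithm can itself be led into a large loss.

### 5.1 Staircases

**Definition 3** *A* staircase *with $k$ levels and $N$ steps in dimension $D$ consists of points $z_0,\dots,z_N$, a vector $e$, an affine function $h$, and a finite family of affine functions called* walls. *Each wall is* active *on a non-empty interval of $\{0,\dots,N\}$, and exactly $k$ walls are active at each index. Moreover:*

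1. *the walls active at $j$ sum to $h-j$, and $h(z_j)=j$;*
2. *a wall active at $j$ is non-positive at $z_0,\dots,z_j$;*
3. *for $j<N$, one wall active at $j$, the* leading wall, *equals $1$ at $z_{j+1}$, and the others vanish there;*
4. *every wall satisfies $f(z+e)=f(z)+2$, and all $z_j$ and $z_j-e$ lie in $[-1,1]^D$.*

*Its* size *is $\sum_fn_f$, where $n_f=\lceil\|f\|\rceil+2$.*

By properties 1 and 2, the walls active at $j$ vanish at $z_j$. By properties 2 and 3, the leading wall of $j$ is not active at $j+1$.

**Lemma 6 (Procrastination)** *Suppose that a staircase has size at most $K$, an integer. Then some price problem in dimension $D+1$, with $O(k^2K^2)$ stages and menus of at most two functions, has $EGL\ge KN/2$ whenever $72\ln(4K^2)\le m\le\infty$.*

**Proof.** Let $H=-Kh$, so that $\|H\|\le K^2$. For each wall $f$ and each sign, let $f^\pm(y,z)=f(z)\pm2y$, and create $Kn_f$ consecutive stages with menu $\{0,f^\pm/n_f\}$. *Round* $j$ contains the stages of the walls whose last active index is $j$, starting with both signs of the leading wall. After rounds $0,\dots,N$ come coin stages satisfying (5) with $L=(2k+4)K$.

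*The offline problems.* Consider a stage in a round $j<N$, and suppose that all decisions up to and including this stage are $0$. Substitute $z=z'-|y|e$. Since $h(z+e)=h(z)+2k$, the function in (4) is $K$ times
$$\Phi=-h(z')+2k|y|+\frac SKy+\sum_{f,\pm}\mu_f^\pm\big(f(z')-2|y|\pm2y\big)_+ ,$$
where $\mu_f^\pm\in[0,1]$ is the fraction of the stages of $f^\pm$ still to come. A wall with $f(z')\le0$ contributes nothing. An *intact* wall, one with $\mu_f^+=\mu_f^-=1$, contributes at least $f(z')_+$.

Let $f_*$ be the leading wall of $j$, and define
$$\chi(y)=\min_{0\le v\le1}\Big(-v+\sum_\pm\mu_{f_*}^\pm(v-2|y|\pm2y)_+\Big).$$
We claim that, for each $y$,
$$\min_{z'}\Phi=-j+2k|y|+\frac SKy+\chi(y), \tag{7}$$
and that the minimum is attained on the segment $[z_j,z_{j+1}]$.

Suppose first that the current stage belongs to $f_*$. All other walls active at $j$ or $j+1$ are then intact. With $v=f_*(z')$, property 1 at $j$ and at $j+1$ gives
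$$h(z')-j\le\min(v,1)+\sum_{f\text{ intact}}f(z')_+ .$$
The sum of $-\min(v,1)$ and the contribution of $f_*$ is minimized at some $v\in[0,1]$. This gives the lower bound in (7). If instead the current stage comes after those of $f_*$, then $\chi=-1$, and property 1 at $j+1$ alone gives the lower bound.

Conversely, at $z'=z_j+v(z_{j+1}-z_j)$ with $v\in[0,1]$, we have $h=j+v$ and $f_*=v$. All other remaining walls are non-positive there, by properties 2 and 3. The corresponding $z$ lies in the cube by property 4. This proves the claim.

*The decisions.* The function $\chi$ is $4$-Lipschitz. By (7), we can choose in each scenario a minimizer $P$ with $z'\in[z_j,z_{j+1}]$, such that $y=-1$ if $S\ge L$ and $y=1$ if $S\le-L$.

Let the current menu be $\{0,f^\pm/n_f\}$. Since $f\le1$ on the segment,
$$f^\pm(P)\le1-2|y|\pm2y .$$
Thus $f^\pm(P)\le1$ always, and $f^\pm(P)\le-3$ with probability at least $1/3$. By (4), for $0<\theta\le1$,
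$$\mathcal O(s_t,\theta f^\pm/n_f,\xi)\le\mathcal O(s_t,0,\xi)+\theta f^\pm(P)/n_f .$$
So $0$ is the unique best decision when $m=\infty$. For finite $m$, it is the unique best decision if more than a quarter of the scenarios have $f^\pm(P)\le-3$. By Hoeffding's inequality, this fails with probability at most $e^{-m/72}$. There are at most $2K^2$ wall stages. With probability at least $1/2$, the algorithm therefore chooses $0$ throughout rounds $0,\dots,N-1$.

*The loss.* The argument for (7) also applies before the first stage, with $j=0$ and $\chi=0$. At the end of round $N-1$, (7) holds with $j=N-1$ and $\chi=-1$. The offline value has then dropped by $KN$ in every scenario. $\square$

Informally, the decision maker can stop the decline by accepting the active walls, but must then choose between $f^+$ and $f^-$. A clairvoyant who knows the sign of $S$ gains about $2K$ from this choice. Waiting one round costs only $K$, so the algorithm always waits, although $S$ is revealed only after the last round.

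### 5.2 Two Resources

**Theorem 3** *For all large $T$, some reservation problem with two resources and $T$ stages has $EGL\ge cT^{3/4}$ whenever $72\ln(2T)\le m\le\infty$.*

**Proof.** Take $D=k=1$, $N=n-1$, $z_j=j/n$, $h(z)=nz$, and $e=2/n$. Let the wall $nz-j$ be active at $j$ only. This is a staircase of size at most $K=4n^2$. Lemmas 4 and 6 give a reservation problem with $O(n^4)$ stages and loss $\Omega(n^3)$. $\square$

By Theorem 1, this is tight up to logarithmic factors for $m\ge T$.

### 5.3 Many Resources

With one level, each step requires a new wall of norm about $N$. With several levels, walls of large norm can be replaced rarely, like the leading digits of a counter. The idea is reminiscent of the long pivot paths of [Klee and Minty, 1972].

We use the embedding theorem of [Assouad, 1983]: if a metric space $(X,\operatorname{dist})$ is doubling and $0<\alpha<1$, then $(X,\operatorname{dist}^\alpha)$ has a bi-Lipschitz embedding in a Euclidean space, with dimension and distortion depending only on $\alpha$ and the doubling constant. Cycles have uniformly bounded doubling constants. So there are absolute constants $D_0$ and $c_1$ such that every cycle $\mathbb Z_R$ admits a map $W:\mathbb Z_R\to\mathbb R^{D_0}$ with $W(0)=0$ and
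$$c_1\operatorname{dist}(p,p')^{1/12}\le|W(p)-W(p')|\le\operatorname{dist}(p,p')^{1/12}.$$

**Lemma 7 (Long Staircases)** *There is an absolute constant $C_1$ such that, for every $k$ and all large $n$, some staircase with $k$ levels has $n^k-1$ steps, dimension at most $C_1k$, and size $O(n^{k+2})$. The last constant depends on $k$.*

**Proof.** For $R$ even, define on $\mathbb Z_R$
$$E(p,p')=\prod_{s\in\{-1,0,1\}}|W(p+s)-W(p')|^2 .$$
Then $E=0$ at distance at most $1$. At larger distances, $c_2\sqrt{\operatorname{dist}}\le E\le\sqrt{\operatorname{dist}}$ for an absolute constant $c_2$. Fix an integer $Q\ge3$ with $c_2\sqrt Q\ge20$, and take $R=2nQ$. Let $\pi$ be the function of period $Q+1$ on the integers with $\pi(q)=q$ for $|q|\le1$ and $\pi(q)=3/2$ for $2\le q<Q$.

For $0\le j<n^k$, let $j_1,\dots,j_k$ be its digits in base $n$, most significant first, and let $p_l(j)=\lfloor j/n^{k-l}\rfloor$. Given two indices $i$ and $j$, put $q_l=p_l(j)-p_l(i)$. Then $q_0=0$ and $q_l=nq_{l-1}+j_l-i_l$. Define $b_0=b_k=0$ and
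$$b_l=\pi(q_l)+\frac18\sum_{s=1}^lE\big(p_s(j),p_s(i)\big)\qquad(0<l<k).$$

*Bounds on $b_l$.* For $0<l<k$, we claim that
$$b_l=q_l\ \text{ if }|q_l|\le1,\qquad\tfrac32\le b_l\le\min\big(q_l,\,1+\tfrac n2\big)\ \text{ if }q_l\ge2. \tag{8}$$
If $|q_l|\le1$, then $|q_s|\le1$ for all $s\le l$, and the first statement follows.

Suppose that $q_l\ge2$. If $q_l<Q$, then $\pi(q_l)=3/2$. Otherwise, the first $s$ with $q_s\ge Q$ has $q_s<nQ=R/2$. Its term $E$ is at least $20$, so $b_l\ge-1+20/8=3/2$.

For the upper bounds, $q_s\ge2$ implies $q_{s+1}\ge4q_s$ when $n\ge8$. Hence $b_l\le\frac32+\frac14\sqrt{q_l}\le q_l$. Also $b_l\le\frac32+\frac k8\sqrt R\le1+\frac n2$ for large $n$.

*Points and walls.* The point $z_i$ has the following coordinates for each level $l$:

- the scaled digit $\zeta_l=i_l/n$;
- the $Q+1$ indicators of the residue of $p_l(i)$ modulo $Q+1$;
- the monomials of degree at most $6$ in the entries of $W(p_l(i))/R^{1/12}$.

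They all lie in $[-1,1]$, and their number per level is an absolute constant $C_1$.

For fixed $j$, the number $b_l$ is the value at $z_i$ of an affine function $b_{l,j}$. This function has norm $O(\sqrt n)$, involves no digit coordinate, and depends on $j$ only through $p_l(j)$. With $b_{0,j}=b_{k,j}=0$, define
$$f_{l,j}=n^{k-l}\big(n\zeta_l-j_l+b_{l,j}-n\,b_{l-1,j}\big),\qquad h=\sum_{l=1}^kn^{k-l+1}\zeta_l .$$
There is one wall for each level $l$ and each value of $p_l(j)$, active at the indices $j$ with that value. Level $l$ has $n^l$ walls of norm $O(n^{k-l+2})$, so the size is $O(n^{k+2})$.

*Verification.* Property 1 holds because the terms $b_{l,j}$ telescope. Property 4 holds for the vector $e$ with $\zeta_l=2n^{-(k-l+1)}$ and all other coordinates zero. For the remaining properties, note that
$$n^{l-k}f_{l,j}(z_i)=i_l-j_l+b_l-nb_{l-1}=n(q_{l-1}-b_{l-1})-(q_l-b_l).$$

Let $i\le j$, so that all $q_l\ge0$. If $q_{l-1}\le1$, then by (8) the last expression equals $b_l-q_l\le0$. If $q_{l-1}\ge2$, the middle expression is at most $(n-1)+(1+\frac n2)-\frac{3n}2=0$. This is property 2.

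If $i=j+1$, all $q_l$ lie in $\{-1,0\}$ and $q_k=-1$. By (8), the last expression is $0$ for $l<k$ and $1$ for $l=k$. This is property 3. $\square$

**Theorem 4** *There is an absolute constant $C_2$ such that, for every $d\ge2$ and all large $T$, some reservation problem with $d$ resources and $T$ stages has*
$$EGL\ge c\,T^{1-C_2/d}\qquad\text{whenever }72\ln(2T)\le m\le\infty .$$

**Proof.** Let $k=\lfloor(d-1)/C_1\rfloor$. If $k=0$, Theorem 3 suffices for $C_2$ large. Otherwise, apply Lemmas 4, 6 and 7 with $K=\Theta(n^{k+2})$. The problem has $O(n^{2k+4})$ stages and loss $\Omega(n^{2k+2})$. Taking $n$ as large as the horizon allows gives a loss of $\Omega(T^{1-1/(k+2)})$. $\square$

In Theorems 3 and 4, each request has at most two options besides rejection, and the bounds do not depend on how ties are broken.

## 6 Comparison with the $EVPI$

A better policy avoids these losses. The argument is the usual one for static policies in revenue management [Gallego and van Ryzin, 1997].

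**Lemma 8** *With divisible requests, $EVPI\le d\sqrt T/2$.*

**Proof.** Let $x^*$ be an optimal clairvoyant solution. At stage $t$, plan the mixture $\mathbb E[x_t^*\mid\xi_t]$ and trim it if necessary. The planned rewards have the clairvoyant's expected value. The planned consumptions are independent, and their total $A$ satisfies $\mathbb EA\le B$. The amount of resource $i$ released when trimming for $i$ totals at most $(A_i-B_i)_+$. By (1), the expected loss is at most $\sum_i\mathbb E(A_i-B_i)_+\le d\sqrt T/2$. $\square$

The order $\sqrt T$ is attained by the one-resource problem in Theorem 2. In its price form, the clairvoyant obtains $-(|S|-M)_+$, while by symmetry and convexity no policy obtains more than $-\mathbb E|S|$ in expectation. The difference is at least $2M/3$.

Suppose now that requests are indivisible, so that each decision is a single option, both online and offline. Then no sublinear bound holds.

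**Theorem 5** *With indivisible independent requests and two resources, for every even $T$ there is a problem with $EVPI\le3/4$ on which $EGL=T/32$ for every $m$.*

**Proof.** The resources are two hotels, and there are $n=T/2$ pairs of requests. Both requests of pair $j$ have size $a_j=\frac12+4^{-j}$ and may be placed in either hotel. Each hotel has capacity $\sum_ja_j$. A request pays $1/4$, except that the second request of each pair pays $3/8$ in one hotel, chosen uniformly at random.

Serving all requests requires filling both hotels exactly. The equation $\sum_j\epsilon_ja_j=0$ with $\epsilon_j\in\{-1,0,1\}$ forces $\sum_j\epsilon_j=0$, and then $\epsilon=0$. So all requests can be served only if every pair is split between the hotels. A clairvoyant splits every pair and collects every bonus.

Suppose that all earlier pairs were split. A decision consistent with splitting the current pair loses at most $1/8$ in every scenario. Any other decision entails a rejection and loses at least $1/4$. The algorithm therefore splits every pair and misses each bonus with probability $1/2$. Its loss is $n/16$.

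Consider instead the following policy. Send the first request of each pair to a hotel that has been sent the fewest requests, send the second to its preferred hotel, and reject what does not fit. The two final counts are $(n,n)$ or $(n+1,n-1)$, in some order. Any $n-1$ requests fit in a hotel, so at most two are rejected, at a cost of at most $3/4$. $\square$

## 7 Conclusion and Open Questions

With independent divisible requests and a fixed number of resources, the global anticipatory gap is sublinear for all distributions, and its worst-case exponent is $1-1/(2d)$. The anticipatory algorithm attains the optimal rate $\sqrt T$, up to logarithms, for one resource. It loses $T^{3/4}$ with two resources, and its exponent tends to $1$ as resources are added. More scenarios do not remove this loss.

Two questions remain open. First, for $d\ge3$, the exact exponent of the $EGL$ is not determined: we have placed it between $\max(3/4,\,1-C_2/d)$ and $1-1/(2d)$. Second, for $d\ge3$, the proof of Theorem 2 uses $O(\log T)$ options per request, and the gap may be smaller when each request can only be accepted or rejected.

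## References

[Arlotto and Gurvich, 2019] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3):231–260, 2019.

[Assouad, 1983] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

[Besbes *et al.*, 2022] O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

[Chang *et al.*, 2000] H. Chang, R. Givan, and E. Chong. On-line scheduling via sampling. In *AIPS'00*, pages 62–71, 2000.

[Frank and Basin, 1998] I. Frank and D. Basin. Search in games with incomplete information: A case study using Bridge card play. *Artificial Intelligence*, 100:87–123, 1998.

[Gallego and van Ryzin, 1997] G. Gallego and G. van Ryzin. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research*, 45(1):24–41, 1997.

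[Jiang *et al.*, 2020] J. Jiang, X. Li, and J. Zhang. Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961.

[Klee and Minty, 1972] V. Klee and G. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175, 1972.

[Mercier and Van Hentenryck, 2007] L. Mercier and P. Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *IJCAI'07*, 2007.

[Russo and Van Roy, 2013] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS'13*, 2013.

[Sinclair *et al.*, 2023] S. Sinclair, F. Frujeri, C.-A. Cheng, L. Marshall, H. Barbalho, J. Li, J. Neville, I. Menache, and A. Swaminathan. Hindsight learning for MDPs with exogenous inputs. In *ICML'23*, 2023.

[Van Hentenryck *et al.*, 2006] P. Van Hentenryck, R. Bent, and Y. Vergados. Online stochastic reservation systems. In *CPAIOR'06*, 2006.

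[Vera and Banerjee, 2021] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3), 2021.

[Xu *et al.*, 2026] H. Xu, O. Shen, P. Glynn, Y. Ye, and P. Jaillet. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
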